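\documentclass[10pt,notitlepage,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{theorem}{Theorem}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\emp}[1]{\langle #1\rangle_{\rm data}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Maximum likelihood creates a phase transition in the inverse Ising problem for cold ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the exact maximum likelihood (ML) solution of the inverse Ising problem, with all fields and couplings free, from $M\simeq\alpha N$ samples of $N$ spins. The data come from the zero-field nearest-neighbour ferromagnet in $d\ge2$ dimensions at large inverse temperature $\beta$. The system is either one periodic box or many independent copies of a large fixed box; in the second case it has no phase transition at all. Let $p=e^{-4d\beta}$. We prove that, for all $\alpha$ between a large constant and a small constant times $(\beta p)^{-2}$, with probability tending to one the ML model exists and sits exactly at a first-order transition. It gives weight of order $p/\sqrt\alpha$ to a disordered phase that is absent from the samples and exponentially unlikely in the true model. Throughout this window the excess log-likelihood per spin is of order $\beta p/\sqrt\alpha$, instead of the classical $1/(4\alpha)$, and the relative error of the couplings in nuclear norm stays of order one. The errors of the mean-field, Sessak--Monasson and Density Consistency formulas are larger by a factor at least of order $1/(\beta p\sqrt\alpha)$.
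\end{abstract}
\maketitle

\section{Introduction and related work}

The inverse Ising problem asks for the fields and couplings of $N$ binary spins, given $M$ observed configurations. It is a standard tool in neuroscience and molecular biology \cite{review}. Its reference solution is the maximum likelihood (ML) estimator, the unique Ising model that reproduces the first and second empirical moments. Since this model is hard to compute in general \cite{montanari,bgs}, it is often replaced by closed-form expressions, such as the mean-field (MF) formula \cite{kappen}, the Sessak--Monasson (SM) formula \cite{sm} and the Density Consistency (DC) formula of Braunstein, Catania, Dall'Asta and Muntoni \cite{dc}. The experiments of Ref.~\cite{dc} single out a difficult regime, with low temperature and fewer samples than couplings, in which the ranking of the methods changes. They leave open what the ML solution itself looks like there.

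A second question concerns the inferred model as a physical system. Models fitted to data often appear to be close to a phase transition \cite{mora,tkacik}. Proposed explanations include hidden variables in the source \cite{macke,schwab} and the accumulation of distinguishable models near critical points \cite{marsili}. Can inference alone produce a transition, when the model class is correct, the samples are independent and the true system has none?

We prove that it can. The data come from the zero-field ferromagnet on one or many copies of a large $d$-dimensional torus, $d\ge2$, at large inverse temperature $\beta$. The density of flipped spins is then about $p=e^{-4d\beta}$. For $M/N\to\alpha$, with $\alpha$ between a large constant and a small constant times $(\beta p)^{-2}$, the following holds with probability tending to one.
\begin{itemize}
\item The ML estimator exists. The required number of samples per spin does not grow with $\beta$.
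\item The ML model has two coexisting regimes. One is ordered, like the data. The other has a density of broken bonds of order one, and its weight is of order $p/\sqrt\alpha$, independently of $N$. The free energy of the ML model therefore has a corner exactly at the inferred parameters.
\item The excess log-likelihood per spin is of order $\beta p/\sqrt\alpha$. Wilks' theorem would predict $1/(4\alpha)$.
\item The nuclear-norm error of the ML couplings is comparable to the norm of the true couplings across the whole window, which is exponentially wide in $\beta$. The errors of MF, SM and DC are larger by a factor at least of order $1/(\beta p\sqrt\alpha)$.
\end{itemize}
No tuning is involved: the fit lands on the transition for an entire range of temperatures and sample sizes.

The mechanism is a comparison of entropies. ML must reproduce the sampling noise in the correlations, a matrix of norm about $p/\sqrt\alpha$, at the smallest cost in entropy. Nearly frozen spins respond weakly, and making them carry the noise would cost about $1/\alpha$ per spin. A disordered phase responds strongly, so a weight $p/\sqrt\alpha$ of it suffices, at a cost of about $\beta p/\sqrt\alpha$ per spin. The second option wins when $\beta p\sqrt\alpha$ is small.

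The closest earlier observation that we know is that of Rostami et al.~\cite{rostami}. They found that pairwise models of neural activity can have a second, unrealistic mode, and related it to positive average correlations. Here the extra phase is due to sampling noise alone, since exact moments return the true model. The failure of mean-field formulas in the presence of several true states is a different and known effect \cite{nguyenberg}. Overfitting with $M\propto N$ has been analysed for Gaussian and spherical models, with approximate or numerical extensions to binary spins \cite{catania,tulinski}. General criteria for the existence of the ML estimator are given in \cite{bogdan}, and the proportional regime of logistic regression is treated in \cite{candes}. We are not aware of earlier rigorous results on the exact Ising ML estimator at low temperature in this regime.

Section~\ref{sec:setup} fixes the model and the notation. Section~\ref{sec:trial} constructs a trial distribution with exactly prescribed moments. Section~\ref{sec:ml} shows that the ML solution must contain the disordered phase. Section~\ref{sec:results} states the main theorem, completes its proof and compares ML with the closed-form formulas. Section~\ref{sec:concl} discusses open questions. The appendices prove two preliminary lemmas.

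\section{Problem Setup}\label{sec:setup}

For $\sigma\in\{\pm1\}^N$, a vector $h$ and a symmetric matrix $J$ with zero diagonal, let
\[
P_{h,J}(\sigma)=Z(h,J)^{-1}\exp\big(h\cdot\sigma+\tfrac12\sigma^TJ\sigma\big).
\]
We write $A\cdot B=\tr AB$ for symmetric matrices. The operator, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, the last being the sum of the singular values. The matrix $A^\circ$ is $A$ with its diagonal set to zero, so $\|A^\circ\|\le2\|A\|$. Entropy is denoted by $S$.

Fix $d\ge2$. The true model $P=P_{0,J^*}$ lives on $k\ge1$ disjoint copies (``boxes'') of the torus $(\mathbb Z/L\mathbb Z)^d$, with $L$ even, so that $N=kL^d$. It has $J^*_{ij}=\beta$ on nearest-neighbour bonds and $J^*_{ij}=0$ otherwise. Both $k$ and $L$ may depend on $N$. For $k=1$ this is the usual Ising model. For fixed $L$, its free energy per spin is that of a finite system, hence analytic in the temperature and in a uniform field. Our order parameter is the density of broken bonds,
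\[
\rho(\sigma)=\frac1N\,\#\{\text{nearest-neighbour bonds }(ij):\sigma_i\ne\sigma_j\}.
\]

The samples $\sigma^1,\dots,\sigma^M$ are independent with law $P$, and $\emp{\cdot}$ is the average over them. Put $m=\emp{\sigma}$, $\chi=\emp{\sigma\sigma^T}$ and $C=\chi-mm^T$. The log-likelihood per sample is
\[
\mathcal L(h,J)=h\cdot m+\tfrac12J\cdot\chi-\log Z(h,J).
\]
It is maximized over all $h$ and $J$, with no regularization and no knowledge of the graph. A maximizer $(\hat h,\hat J)$ exists if and only if $(m,\chi)$ are the moments of some distribution of full support. It is then unique, and $\hat P=P_{\hat h,\hat J}$ has moments $(m,\chi)$ \cite{wj}.

We let $N\to\infty$ with $M/N\to\alpha$, at fixed $\alpha$ and $\beta$; ``w.h.p.'' means with probability tending to one. Throughout,
\begin{equation}\label{window}
p=e^{-4d\beta},\qquad w=\frac{p}{\sqrt\alpha},\qquad K_*\le\alpha\le\frac1{K_*\beta^2p^2},\qquad \beta\ge\beta_0,\qquad L\ge L_0(\beta).
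\end{equation}
In particular $\sqrt{K_*}\,\beta p^2\le w\le p/\sqrt{K_*}$. The letters $c,K$ denote positive constants that depend only on $d$ and may change from line to line. They do not depend on $K_*$, $\beta_0$ and $L_0$, which are chosen last, in this order, and large enough.

We use three consequences of the ML equations. By the Gibbs variational principle, every distribution $Q$ with first moments $m$ and second moments $\chi+E$ satisfies
\begin{equation}\label{gibbs}
S(Q)+\tfrac12\hat J\cdot E\le S(\hat P).
\end{equation}
By moment matching and the law of large numbers for the true energy, the excess log-likelihood is
\begin{equation}\label{D}
\mathcal D:=\mathcal L(\hat h,\hat J)-\mathcal L(0,J^*)=D_{\rm KL}(\hat P\,\|\,P)=S(P)-S(\hat P)+o(N)
\end{equation}
in probability. Finally, the Donsker--Varadhan inequality gives, for every function $\Phi$,
\begin{equation}\label{DV}
\av{\Phi}_{\hat P}\le\mathcal D+\log\av{e^\Phi}_P .
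\end{equation}

The facts needed about the true model are collected in two lemmas, proved in the appendices by standard methods. Let $a(i)\in\{1,\dots,k\}$ be the box of site $i$.

\begin{lemma}\label{lem:low}
A sample of $P$ can be written as $\sigma_i=s_{a(i)}\tau_i$, where $s_1,\dots,s_k$ are fair signs, and these signs and the restrictions of $\tau$ to the boxes are all independent. The $\tau_i$ have a common mean $m_0$, and their covariance $\Gamma$ satisfies
\[
p\le1-m_0\le4p,\qquad\sum_{j\ne i}|\Gamma_{ij}|\le Ke^{-2\beta}p,\qquad pI\preceq\Gamma\preceq9pI.
\]
Moreover $\av{\rho}_P\le4dp$, and
\begin{equation}\label{ld}
\log\av{e^{N\rho}}_P\le K_2pN,\qquad\log\av{e^{\beta N\rho}}_P\le4d\beta\sqrt p\,N,\qquad K_2:=4de^{2d}.
\end{equation}
\end{lemma}

Put $z_i=\sigma_i-m_0s_{a(i)}$ and $s_0=1$. The vector $y=(s_0,s_1,\dots,s_k,\Gamma^{-1/2}z)$ has $\av{yy^T}_P=I$.

\begin{lemma}\label{lem:rmt}
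W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] $\|\emp{yy^T}-I\|\le K/\sqrt\alpha$.
\item[(b)] $W=\Gamma^{-1/2}\emp{zz^T}\Gamma^{-1/2}$ satisfies $\tr(W-I)=o(N)$ and $\tr(W-I)^2=N/\alpha+o(N)$.
\item[(c)] $\sum_{a=0}^k\emp{z_is_a}^2\le K(k+\log N)/M$ for every $i$.
\end{enumerate}
\end{lemma}

By (a), the sampling noise $\Delta=\emp{zz^T}-\Gamma$ has $\|\Delta\|\le Kw$.

\section{A two-phase trial distribution}\label{sec:trial}

This section builds a distribution with the empirical moments and almost the true entropy. Its ordered phase is a slightly cooled version of $P$. Its disordered phase carries the noise.

We use signs of Gaussian vectors, as in the dichotomized Gaussian model \cite{dg}. Functions of a matrix act entrywise in this section. If $g$ is a centred Gaussian vector with correlation matrix $\Sigma$, then $\operatorname{sign}g$ has second moments $\frac2\pi\arcsin\Sigma$. The entrywise product satisfies $\|A\circ B\|\le\|A\|\|B\|$. It also satisfies $\|A\circ B\|\le r\|B\|$ if all rows of $A$ have Euclidean norm at most $r$, or if $A$ is a correlation matrix and $r=1$ \cite{hj}.

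Call $G$ \emph{admissible} if it is symmetric, has zero diagonal and $\|G\|\le1/2$. Then $\|\sin\frac\pi2G\|\le\sinh\frac\pi4<1$. The signs of a Gaussian vector with covariance $I+\sin\frac\pi2G$ therefore have a law $Q_G$ of full support, with mean zero and second moments $I+G$.

\begin{proposition}\label{prop:trial}
Fix $t\in[p^3,p/2]$. W.h.p.\ there is a symmetric matrix $R$ with zero diagonal and
\[
\|R\|\le Kp/\alpha+t/10
\]
with the following property. For every admissible $G$ there is a distribution $Q$ of full support with first moments $m$, second moments $\chi-\Delta^\circ-R+tG$, and entropy $S(Q)\ge S(P)-K\beta tN$.
\end{proposition}

\begin{proof}
Fix data for which Lemma~\ref{lem:rmt} holds. Put $\kappa=(1-t)^{-1/2}$ and $\epsilon=t/8$.

\emph{Step 1: auxiliary signs.} We construct random signs $\tilde s\in\{\pm1\}^k$ and $x\in\{\pm1\}^N$ such that, for $1\le a,b\le k$,
\begin{equation}\label{aux}
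\E\tilde s_a=\kappa\emp{s_a},\quad\E\tilde s_a\tilde s_b=\emp{s_as_b},\quad
\epsilon\,\E x_i=\kappa\emp{z_i},\quad\epsilon\,\E x_i\tilde s_a=\emp{z_is_a}.
\end{equation}
Introduce an extra sign $\tilde s_0$ and read the prescribed means as correlations with it. Multiplying all signs by $\tilde s_0$ at the end turns these correlations back into means.

Let $I+A$ be the prescribed correlation matrix of $(\tilde s_0,\dots,\tilde s_k)$. Let $B$ be the $N\times(k+1)$ matrix of prescribed correlations between $x$ and these signs. By Lemma~\ref{lem:rmt}(a),
\[
\|A\|\le K/\sqrt\alpha\le1/4,\qquad\|B\|\le K\sqrt{p/\alpha}\,/\epsilon.
\]
By Lemma~\ref{lem:rmt}(c), each row of $B$ has squared norm at most $K(L^{-d}+o(1))p^{-6}$, which is at most $1/100$ when $L_0$ is large.

The matrix $\Sigma_0=I+\sin\frac\pi2A$ has spectrum in $[1/2,2]$. The matrix $B'=\sin\frac\pi2B$ has $\|B'\|\le K\|B\|$ and rows of norm at most $\pi/20$. Take $g\sim\mathcal N(0,\Sigma_0)$. Let $g'$ be $B'\Sigma_0^{-1}g$ plus independent Gaussian noise on each coordinate, chosen so that every $g'_i$ has variance one. Then $\E g'g^T=B'$, so the signs of $g$ and $g'$ have the prescribed correlations. The matrix $\E xx^T$ is a convex combination of entrywise powers of the covariance of $g'$, whose norm is at most $1+2\|B'\|^2$. Hence
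\begin{equation}\label{xx}
\epsilon^2\|\E xx^T\|\le t^2+Kp/\alpha .
\end{equation}

\emph{Step 2: the ordered phase.} Given $(\tilde s,x)$, define $\theta_i$ by
\[
m_0+\theta_i(1-m_0)=\kappa\big(m_0+\epsilon\,\tilde s_{a(i)}x_i\big).
\]
Since $t/2\le\kappa-1\le t$ and $m_0\ge1/2$, we have $0\le\theta_i(1-m_0)\le2t$. Thus $0\le\theta_i\le2t/p\le1$.

Draw a fresh copy of $\tau$. Independently turn each $\tau_i=-1$ into $+1$ with probability $\theta_i$, and call the result $\tau'$. Let $Q_{\rm ord}$ be the law of $\sigma_i=\tilde s_{a(i)}\tau'_i$. Given $(\tilde s,x)$, the spin $\sigma_i$ has mean $\kappa(m_0\tilde s_{a(i)}+\epsilon x_i)$. For $i\ne j$ the conditional covariance is $(1-\theta_i)(1-\theta_j)\Gamma_{ij}$; no signs appear because $\Gamma$ vanishes between different boxes. Let $\Gamma'$ be the average of this covariance, with zero diagonal. Bounding row sums with Lemma~\ref{lem:low} gives
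\begin{equation}\label{gam}
\|(1-t)\Gamma'-\Gamma^\circ\|\le\frac{5t}p\,Ke^{-2\beta}p\le\frac t{100}.
\end{equation}

\emph{Step 3: moments.} Put $Q=(1-t)Q_{\rm ord}+tQ_G$, which has full support. Note that $(1-t)\kappa^2=1$. By \eqref{aux},
\[
\av{\sigma_i}_Q=m_0\emp{s_{a(i)}}+\emp{z_i}=m_i,
\]
and for $i\ne j$,
\[
\av{\sigma_i\sigma_j}_Q=\chi_{ij}-\emp{z_iz_j}+\epsilon^2\E x_ix_j+(1-t)\Gamma'_{ij}+tG_{ij}.
\]
This is the required form, with $R=\Gamma^\circ-(1-t)\Gamma'-\epsilon^2(\E xx^T)^\circ$. The bound on $\|R\|$ follows from \eqref{xx} and \eqref{gam}.

\emph{Step 4: entropy.} Given $(\tilde s,x)$, the configuration $\sigma$ determines $\tau'$, and each $\tau'_i$ differs from $\tau_i$ with probability at most $t$. With $h_2$ the binary entropy,
\[
S(Q_{\rm ord})\ge S(\tau)-Nh_2(t)\ge S(P)-k\log2-Nh_2(t).
\]
By concavity $S(Q)\ge S(Q_{\rm ord})-tN\log2$. Finally $k/N=L^{-d}\le p^3\le t$ and $\log(1/t)\le12d\beta$, which gives the entropy bound.
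\end{proof}

\section{Analysis of the Maximum Likelihood Equations}\label{sec:ml}

\subsection{Existence and the entropy budget}

Apply Proposition~\ref{prop:trial} with $t=K_0w$, where the constant $K_0$ is so large that $\|\Delta^\circ+R\|\le t/4$. By \eqref{window}, this $t$ lies in $[p^3,p/2]$. For every symmetric $E$ with zero diagonal and $\|E\|\le t/4$, the matrix $G=(E+\Delta^\circ+R)/t$ is admissible. So the moments $(m,\chi+E)$ are realized by a distribution of full support and entropy at least $S(P)-K\beta wN$.

Taking $E=0$ shows that the ML estimator exists w.h.p. For general $E$, \eqref{gibbs} and \eqref{D} give
\begin{equation}\label{budget0}
\mathcal D+\tfrac12\hat J\cdot E\le K\beta wN .
\end{equation}
In particular,
\begin{equation}\label{budget}
\mathcal D\le K\beta wN .
\end{equation}

This limits the weight that $\hat P$ can give to configurations with many broken bonds. By \eqref{ld}, both $N(\rho-K_2p)_+$ and $\beta N(\rho-4d\sqrt p)_+$ satisfy $\av{e^\Phi}_P\le2$. Also $\rho-4d\sqrt p\ge\rho/2$ when $\rho>p^{1/4}$. Hence \eqref{DV} and \eqref{budget} give
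\begin{equation}\label{tails}
\av{(\rho-K_2p)_+}_{\hat P}\le K\beta w,\qquad
\av{\rho\,\mathbf 1_{\rho>p^{1/4}}}_{\hat P}\le\frac{2(\mathcal D+\log2)}{\beta N}\le Kw .
\end{equation}

\subsection{A quadratic observable that detects the sampling noise}

We now define an observable whose average under $\hat P$ is fixed by moment matching, and which ordered configurations cannot make large within the budget \eqref{budget}. It compares a configuration with each sample, in the spirit of the tracing statistics used in data privacy \cite{dwork}.

In this subsection $i$ runs over the $N/2$ sites of the even sublattice, and $i^+$ is the neighbour of $i$ in the first coordinate direction. Define
\[
v_i(\sigma)=\tfrac12(\sigma_i-\sigma_{i^+})\in\{0,\pm1\},\qquad\text{so that}\quad|v|^2\le N\rho .
\]
If all neighbours of $i$ agree, let $\zeta_i(\sigma)$ be $v_i$ minus its conditional mean under $P$ given the odd spins. Otherwise let $\zeta_i=0$.

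When the neighbours agree, $\sigma_i$ disagrees with them with conditional probability $p/(1+p)$. So, given the odd spins, the $\zeta_i$ are independent, centred, bounded by one, and of variance at most $p$. It follows that
\[
\av{\zeta_i\zeta_j}_P=q\,\delta_{ij},\qquad\av{v_i\zeta_i}_P=q,\qquad p/2\le q\le p,
\]
where the lower bound holds because the neighbours agree with probability close to one. Write $\zeta^\mu=\zeta(\sigma^\mu)$ and $v^\mu=v(\sigma^\mu)$, and put
\[
U(\sigma)=\frac1{wNM}\sum_{\mu=1}^M\Big[\big(v(\sigma)\cdot\zeta^\mu\big)^2-q\,|v(\sigma)|^2\Big].
\]

\begin{lemma}\label{lem:mean}
W.h.p., $\av{U}_{\hat P}\ge w/20$.
\end{lemma}

\begin{proof}
For fixed data, $U$ is a quadratic form in $\sigma$. By moment matching,
\[
wN\av{U}_{\hat P}=\frac1{M^2}\sum_{\mu,\nu}\big[(v^\nu\cdot\zeta^\mu)^2-q|v^\nu|^2\big].
\]
Each term with $\mu\ne\nu$ has mean zero and second moment at most $KN^2$. Terms with disjoint indices are independent. So their total contribution has variance at most $KN^2/M$, and is $o(N)$ in probability. By Cauchy--Schwarz, the terms with $\mu=\nu$ contribute at least
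\[
\frac1M\emp{v\cdot\zeta}^2-O(1)=\frac{(qN/2)^2}M-o(N)\ge\frac{w^2N}{16}-o(N).\qedhere
\]
\end{proof}

W.h.p.\ every sample has $\sum_i|\zeta^\mu_i|\le2pN$, by a binomial tail bound given the odd spins. On this event, $U$ coincides for all $\sigma$ with the function $\tilde U$ obtained by replacing each $(v\cdot\zeta^\mu)^2$ with $(v\cdot\zeta^\mu)^2\mathbf 1(|v\cdot\zeta^\mu|\le2pN)$. Put
\[
r(\sigma)=\max\big(p,|v(\sigma)|^2/N\big)\le\min\big(\tfrac12,\max(p,\rho)\big),\qquad\ell(\sigma)=\log(1/r).
\]

\begin{lemma}\label{lem:mgf}
For large $N$, every fixed $\sigma$ and $0\le b\le\sqrt\alpha\,\ell/20$,
\begin{equation}\label{mgf}
\log\E\,e^{bN\tilde U(\sigma)}\le Kb^2r^2N,
\end{equation}
where $\E$ is the average over the samples. Moreover, w.h.p.\ all $\sigma$ satisfy
\begin{equation}\label{unif}
U(\sigma)\le Kr\big(\sqrt{r\ell}+\alpha^{-1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
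Let $X=v(\sigma)\cdot\zeta^1$ and $Y=X^2\mathbf 1(|X|\le2pN)$. Given the odd spins of the sample, $X$ is a sum of independent centred terms bounded by one, with total variance at most $V=prN$. For $0\le x\le2pN$, Bennett's inequality \cite{blm} and the concavity of the logarithm give
\[
\mathbb P(|X|\ge x)\le2\exp\Big[-\frac x2\log\Big(1+\frac xV\Big)\Big]\le2\exp\Big[-\frac{x^2\ell}{4pN}\Big].
\]
Hence $\E e^{2\lambda Y}\le3$ for $0\le\lambda\le\ell/(16pN)$. Since $V\ge1$ for large $N$, Rosenthal's inequality gives $\E Y^4\le KV^4$. Also $\E Y\le q|v|^2$. Using $e^u\le1+u+\frac12u^2e^u$ for $u\ge0$, and then Cauchy--Schwarz, we get
\[
\log\E\,e^{\lambda(Y-q|v|^2)}\le K\lambda^2V^2 .
\]
Take $\lambda=b/(wM)$, which is in the allowed range, and sum over the $M$ samples. The result is $Kb^2p^2r^2N^2/(w^2M)\le Kb^2r^2N$, which proves \eqref{mgf}.

The function $\tilde U$ depends on $\sigma$ only through $v$. At most $e^{Kr\ell N}$ vectors $v$ have a given number of nonzero entries, where $r$ is the corresponding value. By Markov's inequality and a union bound, w.h.p.\ all $\sigma$ satisfy $\tilde U\le Kbr^2+Kr\ell/b$ with $b=\min(\sqrt{\ell/r},\sqrt\alpha\,\ell/20)$. This is \eqref{unif}.
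\end{proof}

\subsection{Weight of the disordered phase}

\begin{proposition}\label{prop:hot}
There is $\rho_0>0$, depending only on $d$, such that w.h.p.
\[
cw\le\hat P(\rho>\rho_0)\le Kw\qquad\text{and}\qquad\mathcal D\ge c\beta wN .
\]
\end{proposition}

\begin{proof}
We split $\av{U}_{\hat P}$ according to the value of $\rho$.

\emph{The range $\rho\le p^{1/4}$.} Call this set $\mathcal C$. On it $\ell\ge d\beta$. Let $b=K_1\beta$, with a constant $K_1$ to be chosen. This value is allowed in \eqref{mgf} once $K_*\ge400K_1^2$. With the constant $K$ of \eqref{mgf}, put
\[
\Phi=N\big(b\tilde U-Kb^2r^2\big)\mathbf 1_{\mathcal C}.
\]
Then $\E\av{e^\Phi}_P\le1$, so $\av{e^\Phi}_P\le N$ w.h.p. By \eqref{DV} and \eqref{budget},
\[
\av{U\mathbf 1_{\mathcal C}}_{\hat P}\le\frac{Kw}{K_1}+KK_1\beta\,\av{r^2\mathbf 1_{\mathcal C}}_{\hat P}.
\]
On $\mathcal C$ we have $r^2\le2K_2^2p^2+2p^{1/4}(\rho-K_2p)_+$. Using \eqref{tails} and $\beta p^2\le w/\sqrt{K_*}$,
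\begin{equation}\label{cold}
\av{U\mathbf 1_{\mathcal C}}_{\hat P}\le Kw\Big(\frac1{K_1}+\frac{K_1}{\sqrt{K_*}}+K_1\beta^2p^{1/4}\Big).
\end{equation}

\emph{The range $p^{1/4}<\rho\le\rho_0$}, where $\rho_0\le1/e$. Here $r\le\rho$ and $r\ell\le\rho_0\log(1/\rho_0)$. By \eqref{unif} and \eqref{tails}, this range contributes at most
\begin{equation}\label{warm}
Kw\Big(\sqrt{\rho_0\log(1/\rho_0)}+K_*^{-1/2}\Big).
\end{equation}

Choose $K_1$ large and $\rho_0$ small, then $K_*$ and $\beta_0$ large, so that $p^{1/4}<\rho_0$ and the bounds \eqref{cold} and \eqref{warm} add up to at most $w/40$. By Lemma~\ref{lem:mean}, the range $\rho>\rho_0$ contributes at least $w/40$. Since $U\le K$ by \eqref{unif}, it follows that $\hat P(\rho>\rho_0)\ge cw$.

The second bound in \eqref{tails} now gives both $\hat P(\rho>\rho_0)\le Kw/\rho_0$ and
\[
\mathcal D\ge\tfrac12\beta N\rho_0\,\hat P(\rho>\rho_0)-\log2\ge c\beta wN.\qedhere
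\]
\end{proof}

\section{Results}\label{sec:results}

We first recall the closed-form couplings, in the form given in Ref.~\cite{dc}. Let $J^{\rm IP}_{ij}$ be the coupling of the two-spin model with the empirical moments of $(\sigma_i,\sigma_j)$. Then $J^{\rm MF}=-(C^{-1})^\circ$, while SM and DC are given by
\begin{equation}\label{closed}
J_{ij}=J^{\rm IP}_{ij}-(\Sigma^{-1})_{ij}-\frac{\Sigma_{ij}}{\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2}\qquad(i\ne j).
\end{equation}
For SM, $\Sigma=C$. For DC, $\Sigma$ is obtained by rescaling the rows and columns of $C$ so that $\Sigma_{ii}=m_i/\atanh m_i$.

\begin{theorem}
Let $d\ge2$. There are positive constants $c,K,K_*,\rho_0,\beta_0$ and a function $L_0(\beta)$, depending only on $d$, with the following property. Let $P$ be the zero-field ferromagnet of Section~\ref{sec:setup}, assume \eqref{window}, and let $N\to\infty$ with $M/N\to\alpha$. Then, with probability tending to one:
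\begin{enumerate}
\item[(i)] The maximum likelihood estimator exists.
\item[(ii)] The inferred model satisfies
\[
\hat P(\rho\le10dp)\ge\frac12,\qquad\frac{cp}{\sqrt\alpha}\le\hat P(\rho>\rho_0)\le\frac{Kp}{\sqrt\alpha}.
\]
In contrast, $P(\rho>\rho_0)\le e^{-c\beta N}$, and no sample has $\rho>\rho_0$.
\item[(iii)] The excess log-likelihood satisfies
\[
\frac{c\beta p}{\sqrt\alpha}\le\frac{\mathcal L(\hat h,\hat J)-\mathcal L(0,J^*)}N\le\frac{K\beta p}{\sqrt\alpha}.
\]
\item[(iv)] The inferred couplings satisfy $c\beta N\le\|\hat J-J^*\|_*\le K\beta N$.
\item[(v)] The closed-form couplings satisfy
\[
\|J^{\rm MF}-J^*\|_*\ge\frac{cN}{p\sqrt\alpha},\qquad
\|J^{\rm SM}-J^*\|_*\ge\frac{cN}p,\qquad\|J^{\rm DC}-J^*\|_*\ge\frac{cN}p .
\]
\end{enumerate}
\end{theorem}

Parts (i) and (iii) were proved in Section~\ref{sec:ml}. The other parts are proved below.

\subsection{Phase coexistence}

\begin{proof}[Proof of (ii)]
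The two-sided bound is Proposition~\ref{prop:hot}. The function $\rho$ is quadratic in the spins, so $\av\rho_{\hat P}=\emp\rho\le5dp$ w.h.p., and Markov's inequality gives the first bound. By \eqref{ld}, $P(\rho>\rho_0)\le e^{-\beta N(\rho_0-4d\sqrt p)}$. A union bound over the samples finishes the proof.
\end{proof}

To see that (ii) is a first-order transition, lower the inferred couplings on the lattice bonds by $u/2$. Up to a term linear in $u$, this changes $N^{-1}\log Z$ by
\[
g_N(u)=\frac1N\log\av{e^{uN\rho}}_{\hat P}.
\]
This function is convex and Lipschitz, and $g_N(0)=0$. By (ii),
\[
g_N(u)\ge\max(\rho_0u,\,10dp\,u)-O(1/N)\qquad\text{for all real }u.
\]
So every limit point of $g_N$ has a corner at $u=0$, where its slope jumps from at most $10dp$ to at least $\rho_0$. Likewise, the number of broken bonds has variance at least $cwN^2$ under $\hat P$. For fixed $L$, its variance under $P$ is of order $N$.

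\subsection{Error of the inferred couplings}

\begin{proof}[Proof of (iv)]
Let $O$ be the symmetric matrix of norm at most one with $\hat J\cdot O=\|\hat J\|_*$. Take $E=\frac18K_0w\,O^\circ$ in \eqref{budget0}. Since $\mathcal D\ge0$ and $\hat J$ has zero diagonal, this gives $\|\hat J\|_*\le K\beta N$. The upper bound follows, as $\|J^*\|\le2d\beta$.

For the lower bound, apply Proposition~\ref{prop:trial} with $G=0$ and $t=c_1w$, where $c_1$ is a small constant. By \eqref{gibbs}, \eqref{D} and Proposition~\ref{prop:hot},
\[
\tfrac12\hat J\cdot(\Delta^\circ+R)\ge S(Q)-S(\hat P)\ge(c-Kc_1)\beta wN-o(N).
\]
By the law of large numbers $J^*\cdot\Delta^\circ=o(N)$. Also
\[
|J^*\cdot R|\le2d\beta N\|R\|\le K(K_*^{-1/2}+c_1)\beta wN .
\]
For $c_1$ small and $K_*$ large we obtain $(\hat J-J^*)\cdot(\Delta^\circ+R)\ge c\beta wN$. Since $\|\Delta^\circ+R\|\le Kw$, the lower bound follows.
\end{proof}

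The norm $\|J^*\|_*$ lies between $\beta N$ and $\sqrt{2d}\,\beta N$. Thus the relative error is of order one for all $\alpha$ in the window. Since $\|A\|_F\ge\|A\|_*/\sqrt N$, the reconstruction error $\Delta_J=\|\hat J-J^*\|_F/\|J^*\|_F$ used in Ref.~\cite{dc} is also at least $c$. Multiplying the number of samples by a factor exponentially large in $\beta$ does not bring it below this level.

\subsection{Comparison to the closed-form estimators}

\begin{proof}[Proof of (v)]
For any vector $u$ and number $a$, the quantity $u\cdot\sigma-a$ is linear in $y$. Lemma~\ref{lem:rmt}(a) therefore gives $C\succeq\frac12\Gamma$, and likewise $\emp{zz^T}\succeq\frac12\Gamma$. Both inverses have norm at most $2/p$. They differ by a matrix of rank at most $2k+1$, because $C$ and $\emp{zz^T}$ do.

We test $J^{\rm MF}-J^*$ against $\Delta$. We have $J^*\cdot\Delta=o(N)$, and $\max_i|\Delta_{ii}|\to0$ by Hoeffding's inequality. Hence
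\[
(J^{\rm MF}-J^*)\cdot\Delta\ge\tr(W^{-1}-I)-Kkw/p-o(N).
\]
Since $\|W\|\le2$, we have $W^{-1}-I\succeq-(W-I)+\frac12(W-I)^2$. By Lemma~\ref{lem:rmt}(b), the right-hand side above is then at least $N/(4\alpha)$ when $L_0$ is large. Dividing by $\|\Delta\|\le Kw$ proves the first bound.

For SM and DC, note that $\max_i|m_i|\to0$ and that the entries of $\chi$ converge uniformly to their true values. So in both cases $\|\Sigma^{-1}\|\le K/p$. If $i\ne j$ lie in the same box, the true correlation $x=m_0^2+\Gamma_{ij}$ satisfies $p\le1-x\le9p$. The first and third terms of \eqref{closed} then add up to
\[
\atanh x-\frac x{1-x^2}+o(1)\le-\frac cp .
\]
Let $u_a$ be the normalized indicator vector of box $a$, and let $J$ be either estimator. We get $u_a^T(J-J^*)u_a\le-c(L^d-1)/p+K/p$. The $k$ vectors $u_a$ are orthonormal, so summing absolute values gives $\|J-J^*\|_*\ge cN/p$.
\end{proof}

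By (iv) and (v), none of the three formulas approximates the ML couplings when $\beta p\sqrt\alpha$ is small. For MF the bound reflects sampling noise. For SM and DC it reflects a bias caused by the two ordered states of each box, which is present even with exact moments.

\section{Conclusions}\label{sec:concl}

For cold zero-field lattice ferromagnets, and over an exponentially wide range of sample sizes, exact likelihood maximization stores the sampling noise in a phase that the data never visit. The inferred model lies at a first-order transition even when the true system consists of independent finite clusters. A transition in a fitted model is therefore not, by itself, evidence of one in the source. In the same range the ML couplings are much closer to the truth than the closed-form expressions, although they are not accurate.

The theorem has limits. It concerns zero field and low temperature, and its constants are not optimized. The transition is detected by varying the nearest-neighbour couplings; we have not shown that the inferred energy itself has a latent heat. We make no claim beyond the window \eqref{window}. At its upper end the excess log-likelihood $\beta p/\sqrt\alpha$ is comparable to the classical value $1/(4\alpha)$, and we expect the scaling to change there. It would be interesting to find the sharp constants in (ii) and (iii), and to decide whether a similar mechanism operates in spin glasses and in models fitted to neural or protein data.

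\appendix

\section{The true model at low temperature}

We prove Lemma~\ref{lem:low} by the contour expansion; see \cite[Ch.~5]{fv}. It suffices to treat one box. Call two bonds adjacent if they lie in a common plaquette. A \emph{contour} is a connected component of the set of broken bonds.

In the Edwards--Sokal coupling \cite{grimmett}, a broken bond is closed, and each bond is closed with conditional probability at most $2e^{-2\beta}$ given the others. So $n$ given bonds are all broken with probability at most $(2e^{-2\beta})^n$. At most $K^n$ connected sets of $n$ bonds contain a given bond. Hence, for large $\beta$, the event $\mathcal G$ that all contours have fewer than $L/4$ bonds has probability at least $1-e^{-L}$.

A contour $\gamma$ meets every plaquette in an even number of bonds. If $|\gamma|<L/4$, it is therefore the edge boundary of a unique subset $\operatorname{int}\gamma$ of its bounding box. On $\mathcal G$ we can write $\sigma_i=s\prod_\gamma(-1)^{\mathbf 1(i\in\operatorname{int}\gamma)}$ for a unique sign $s$. Off $\mathcal G$, let $s$ be an independent fair sign. Put $\tau=s\sigma$. By spin-flip symmetry, $s$ is fair and independent of $\tau$. The law of $\tau$ is translation invariant.

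Given $\mathcal G$, the contours form a hard-core gas with activities $e^{-2\beta|\gamma|}$. The cluster expansion \cite{kp,fv} gives
\[
\E\Big[\prod_{i\in A}\tau_i\,\Big|\,\mathcal G\Big]=\exp\sum_X\phi(X)\Big(\prod_{i\in A}\varepsilon_i(X)-1\Big).
\]
Here $X$ runs over clusters of contours, $\phi(X)$ is the cluster weight, and $\varepsilon_i(X)=\prod_{\gamma\in X}(-1)^{\mathbf 1(i\in\operatorname{int}\gamma)}$. The sum of $|\phi(X)|$ over the clusters of total length $n$ that enclose a given site is at most $(Ke^{-2\beta})^n$.

The shortest cluster enclosing $i$ is the single contour around $i$, of length $2d$ and weight $p$. A cluster enclosing two sites $i\ne j$ has length greater than $2d$ and at least $c|i-j|$. Consequently
\[
1-m_0=2p\big(1+O(e^{-2\beta})\big)+O(e^{-L}),\qquad
\sum_{j\ne i}|\Gamma_{ij}|\le Kpe^{-2\beta}+KL^de^{-L}.
\]
For $L\ge L_0(\beta)$ this gives the stated bounds on $m_0$ and $\Gamma$. A bond is broken only if one of its endpoints has $\tau=-1$, so $\av\rho_P\le d(1-m_0)\le4dp$.

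The function $t\mapsto\log\av{e^{tN\rho}}_P$ is convex, and its derivative at $t$ is the mean of $N\rho$ at inverse temperature $\beta-t/2$. Applying the last bound at that temperature gives $\log\av{e^{tN\rho}}_P\le4dtpe^{2dt}N$ for $t\in\{1,\beta\}$. This is \eqref{ld}, and Lemma~\ref{lem:low} is proved.

We record one more consequence. The expansion shows that two products of at most eight spins $\tau_i$, supported on sets at distance $D$ in the maximum norm, have covariance at most $Ke^{-D}$. Any set of at most eight points of diameter $D$ splits into two groups at distance at least $D/7$. A joint cumulant vanishes when the moments factorize between the groups. Therefore
\begin{equation}\label{cum}
|\operatorname{cum}(\tau_{i_1},\dots,\tau_{i_n})|\le Ke^{-\operatorname{diam}\{i_1,\dots,i_n\}/7}\qquad(n\le8).
\end{equation}

\section{The empirical covariance}

We prove Lemma~\ref{lem:rmt} using the following known result. Let $y\in\mathbb R^n$ be centred with identity covariance, and suppose that
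\begin{equation}\label{quad}
\E\,(y^TAy-\tr A)^4\le K'\|A\|_F^4\qquad\text{for all symmetric }A,
\end{equation}
with $K'$ independent of $n$. Take $M$ independent copies, with $n/M\to\gamma\in(0,1)$. Then the spectral distribution of their second-moment matrix converges to the Marchenko--Pastur law \cite{yaskov}, and its extreme eigenvalues converge in probability to $(1\pm\sqrt\gamma)^2$ \cite{ct}. The weak and strong tail projection properties assumed in \cite{ct} follow from \eqref{quad} by Markov's inequality.

We verify \eqref{quad} with a constant that may depend on $\beta$. Consider first $\bar\tau=\tau-m_0$ in one box. Expand $\E(\bar\tau^TA\bar\tau-A\cdot\Gamma)^4$ in cumulants. Only those partitions of the eight indices remain in which every block meets at least two of the four factors $A$. Fix the relative positions of the indices within each block, and sum over one base point per block. Every base point occurs in at least two factors, so the generalized Cauchy--Schwarz inequality \cite{finner} bounds this sum by $\|A\|_F^4$. The remaining sum over relative positions converges by \eqref{cum}. The same argument gives $\E(u\cdot\bar\tau)^4\le K'|u|^4$.

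It follows that the vector $y_a=(s_a,s_a\Gamma^{-1/2}\bar\tau)$ of box $a$ satisfies \eqref{quad} and $\E(u\cdot y_a)^4\le K'|u|^4$. Multiplying each sample $y$ by an independent fair sign leaves $\emp{yy^T}$ unchanged, and turns $s_0$ into one more independent centred block $y_0$. Now $y^TAy-\tr A$ is the sum over $a$ of the martingale differences
\[
\big(y_a^TA_{aa}y_a-\tr A_{aa}\big)+2\sum_{b<a}y_a^TA_{ab}y_b .
\]
By the two moment bounds and independence, the squared $L^4$ norm of such a difference is at most $K'\sum_{b\le a}\|A_{ab}\|_F^2$. Burkholder's inequality then gives \eqref{quad} for $y$.

Part (a) follows, passing to subsequences along which $k/N$ converges. Part (b) follows from the Marchenko--Pastur law for $\Gamma^{-1/2}z$, which has mean $1$ and variance $1/\alpha$.

For (c), condition on the box signs of all the samples. By (a), w.h.p.\ $\emp{(\sum_au_as_a)^2}\le2$ for all unit vectors $u\in\mathbb R^{k+1}$. The variables $z_i^1,\dots,z_i^M$ are conditionally independent, centred and bounded by $2$. By Hoeffding's inequality, $|\emp{z_i\sum_au_as_a}|$ exceeds $x$ with probability at most $2e^{-cMx^2}$. A union bound over $i$ and over a $\frac12$-net of the unit sphere, with at most $5^{k+1}$ points, proves (c).

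\end{document}
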